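\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Notations}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\bf Sharp stability rates for a stochastic fractional differential variational inequality with L\'evy jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines how fast the solution of a stochastic fractional differential variational inequality with L\'evy jump (SFDVI with L\'evy jump) converges when its mappings and constraint set are perturbed. Zeng, Zhang and Huang proved convergence, without a rate, for fractional orders $\alpha\in(\frac12,1)$. We extend their theorem to all $\alpha\in(0,1]$ and obtain the rate $\delta^{1/2}$, where $\delta$ is a distance between the constraint sets. Our main result is that nondegenerate noise improves this rate, for arbitrary closed convex sets and in a distance that metrizes Mosco convergence. The error of the state is then of order $\delta$ if $\alpha>\frac12$, $\delta\sqrt{\log(e/\delta)}$ if $\alpha=\frac12$, and $\delta^{\alpha+1/2}$ if $\alpha<\frac12$. All of these rates are optimal. The results are applied to spatial price equilibria and multi-agent games.
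\end{abstract}

\section{Introduction}

Differential variational inequalities (DVIs), studied systematically by Pang and Stewart \cite{PS} in 2008, couple a differential equation with an equilibrium condition. Zhang et al.\ \cite{ZCHL} added Brownian noise to this model. To account for memory and jumps as well, Zeng et al.\ \cite{ZZH1} introduced the SFDVI with L\'evy jump. We consider its multi-parameter form ${\bf MPS}(\lambda,\mu)$:
\begin{equation}\label{MPS}
\begin{cases}
dx(t)=b_\lambda(t,x(t-),u(t))dt+\sigma_{1\lambda}(t,x(t-),u(t))(dt)^{\alpha_\lambda}+\sigma_\lambda(t,x(t-),u(t))dB(t)\\
\qquad\qquad+\int_Y G_\lambda(t,x(t-),u(t),y)\tilde N(dt,dy),\qquad x(0)=p_\lambda,\\
u(t)\in K_\mu,\quad \langle F_\lambda(t,\omega,x(t-),u(t)),v-u(t)\rangle\ge0,\ \ \forall v\in K_\mu,\quad dt\otimes\PP\text{-a.e.}
\end{cases}
\end{equation}
Here $x(t)\in\R^p$, the set $K_\mu\subset\R^q$ is nonempty, closed and convex, and $F_\lambda$ is strongly monotone in $u$. When $K_\mu$ is a cone, the last line is a complementarity problem.

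Stability of DVIs under Mosco convergence of the constraint set was studied by Gwinner \cite{Gw}. Zeng, Zhang and Huang \cite[Theorem 4.2]{ZZH2} proved the stochastic counterpart. For a fixed order $\alpha\in(\frac12,1)$, they showed that the solutions of ${\bf MPS}(\lambda_m,\mu_n)$ converge in $L^2([0,T]\times\Omega)$ if the mappings converge uniformly and $K_{\mu_n}$ Mosco converges to a set containing $0$. They state no rate. More recently, Song et al.\ \cite{SZH} proved well-posedness for a variational--hemivariational model in Hilbert spaces, and Chen et al.\ \cite{CGGW} studied stability for a different model with history-dependent responses. For Brownian Volterra equations, Bergerhausen and Pr\"omel \cite{BP} bounded the error of the solution in terms of the uniform distance between the coefficients.

On the other hand, the quantitative theory of static problems is classical. The solution of a strongly monotone variational inequality is H\"older continuous of order $\frac12$ in the constraint set \cite{AW,Yen1}. Lipschitz continuity needs special geometry, such as polyhedra with fixed normals \cite{Yen2}. The same exponent $\frac12$ occurs in integral estimates for projections and normal cycles \cite{CCM,HS}. A Gronwall argument transfers it to \eqref{MPS}, and it is natural to ask whether the state can be more stable than the equilibrium that drives it.

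The present paper shows that it can. For $0<\delta\le1$ define the increasing function
\begin{equation}\label{rate}
\varpi_\alpha(\delta)=\begin{cases}\delta,&\frac12<\alpha\le1,\\ \delta\sqrt{\log(e/\delta)},&\alpha=\frac12,\\ \delta^{\alpha+1/2},&0<\alpha<\frac12,\end{cases}\qquad \varpi_\alpha(0)=0.
\end{equation}
If the constraint set moves by $\delta$, the equilibrium may move by $\delta^{1/2}$. However, this error oscillates as a function of the state, and it is only of order $\delta$ in a Sobolev norm of order $-1$. Nondegenerate noise averages out the oscillations, and the error of the state is of order $\varpi_\alpha(\delta)$.

The use of negative norms for drifts goes back at least to Davie \cite{Da}. The closest result of this kind is due to Galeati and Ling \cite{GL}, who proved stability of nondegenerate Brownian SDEs in a $W^{-1,m}$ norm of the drift. Suppose there are no jumps and no memory, $F=u-x$, and the drift is linear in $u$. Then the Lipschitz rate can be obtained from their approach, because a projection is a gradient. Two new difficulties arise for \eqref{MPS}. The solution map of a nonlinear, nonsymmetric variational inequality is not a gradient. Moreover, the state is not Markovian, and its fractional part need not be absolutely continuous. Our contributions are the following.
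\begin{description}
\item[(i)] We prove the theorem of \cite{ZZH2} under weaker hypotheses, for all orders in $(0,1]$, with convergence of the state uniformly in time and with the rate $\delta^{1/2}$ (Theorem \ref{general}).
\item[(ii)] For smooth nondegenerate systems whose noise coefficients do not depend on $u$, we prove the rate $\varpi_\alpha(\delta)$ for the state (Theorem \ref{main}). This is the main result. The convex sets may be nonsmooth and unbounded, and the jumps may have infinite variation.
\item[(iii)] We show that these rates are optimal for every $\alpha$. We also show that the rate falls back to $\delta^{1/2}$ if any one of the four structural conditions in Theorem \ref{main} is removed (Theorem \ref{sharp}).
\item[(iv)] We derive rates for spatial price equilibria and multi-agent games.
\end{description}

Section 2 contains notation and preliminary lemmas. Section 3 studies the dependence of the static solution map on the constraint set, and Section 4 proves the averaging estimate. The stability theorems and their optimality are proved in Section 5. Section 6 gives the applications, and Section 7 concludes.

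\section{Preliminaries}

This section collects the tools used later and defines solutions of \eqref{MPS}.

\subsection{Tools from stochastic analysis and fractional calculus}

We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions. It carries an $l$-dimensional $\mathcal F_t$-Brownian motion $B$ and an $\mathcal F_t$-Poisson measure $N$ on $[0,T]\times Y$, where $Y=\{y\in\R^p:0<|y|<c_0\}$. The intensity of $N$ is $dt\,\nu(dy)$ for a L\'evy measure $\nu$, and $\tilde N$ is the compensated measure.

\begin{note}\leavevmode
\begin{itemize}
\item $B_R$ is the open ball of radius $R$ about $0$, and $P_K$ is the projection onto $K$. We write $\|\cdot\|_m$ for Lebesgue norms on Euclidean spaces and $\|\phi\|_{W^{1,1}}=\|\phi\|_1+\|\nabla\phi\|_1$.
\item $\cS$ is the space of adapted c\`adl\`ag processes with $\|x\|_\cS=\|x^*\|_{L^2(\Omega)}<\infty$, where $x^*=\sup_{t\le T}|x(t)|$.
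\item $\|a\|_{(r)}^2=\E(\int_0^T|a|^rdt)^{2/r}$ and $\|a\|_H=\|a\|_{(2)}$. The space $H$ consists of the predictable processes with $\|a\|_H<\infty$.
\item $k_\alpha(t)=\alpha t^{\alpha-1}1_{(0,T]}(t)$. In convolutions, functions on $[0,T]$ are extended by zero. As in \cite{ZZH2}, $\int_0^t\phi(s)(ds)^\alpha$ means $(k_\alpha*\phi)(t)$.
\item $\Delta_h\phi(t)=\phi(t)-\phi(t-h)$ and $m_h\phi(t)=h^{-1}\int_{t-h}^t\phi(s)ds$. The $\gamma$-H\"older seminorm of $A$ on an interval $I$ is $[A]_{\gamma,I}$.
\item $C$ and $c$ are positive constants that may change from line to line. They never depend on the perturbation.
\end{itemize}
\end{note}

\begin{lemma}\label{known} The following known results will be used.
\begin{itemize}
\item[(i)] (Nash \cite{Na}) $\|v\|_2^{2+4/p}\le C\|\nabla v\|_2^2\|v\|_1^{4/p}$ for $v\in W^{1,2}(\R^p)\cap L^1(\R^p)$.
\item[(ii)] (Garsia--Rodemich--Rumsey \cite{GRR}) If $A$ is continuous, $\gamma\in(0,1)$ and $m\ge1$, then
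\[
[A]_{\gamma,I}^m\le C_{\gamma,m}\iint_{I\times I}|A(t)-A(s)|^m|t-s|^{-\gamma m-2}\,ds\,dt .
\]
\item[(iii)] (Burkholder \cite{Bu}) A discrete martingale satisfies $\|\sum_j|M_j-M_{j-1}|^2\|_{L^2(\Omega)}\le C\sup_j\|M_j\|_{L^4(\Omega)}^2$.
\item[(iv)] (Kunita, see \cite[Section 4.4]{Ap}) Let $M=\int a\,dB+\iint a'\,d\tilde N$, where $|a|\le L$, $|a'(t,y)|\le\rho(y)$ and $\rho\in L^2(\nu)\cap L^\infty(\nu)$. Then each moment of $M^*$ is bounded in terms of $T$, $L$ and $\rho$.
\item[(v)] (Girsanov, see \cite[Chapter III]{JS} and \cite[Theorem II.6.3]{IW}) Let $\zeta$ be predictable with $\int_0^T|\zeta|^2dt$ bounded. Under $\exp(-\int_0^T\zeta\cdot dB-\frac12\int_0^T|\zeta|^2dt)\PP$, the process $B+\int_0^\cdot\zeta\,dt$ is an $\mathcal F_t$-Brownian motion, $N$ is an $\mathcal F_t$-Poisson measure with unchanged intensity, and the two are independent.
\item[(vi)] (Lions \cite[Chapter 3]{LM}) Let $V\subset V_0\subset V'$ be a Gelfand triple of separable Hilbert spaces. Let $\mathcal A_t:V\to V'$ be weakly measurable and uniformly bounded, with $\langle\mathcal A_tv,v\rangle\le-c\|v\|_V^2+C\|v\|_{V_0}^2$. Then $w'=\mathcal A_tw$ with $w(0)\in V_0$ has a unique solution in $L^2(0,T;V)\cap C([0,T];V_0)$.
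\end{itemize}
\end{lemma}

Let $\mathcal E$ be the Hilbert space $\R^p\times\R^p\times\R^{p\times l}\times L^2(\nu;\R^p)$. For a predictable $\mathcal E$-valued process $a=(a_1,a_2,a_3,a_4)$, put
\[
I_\alpha[a](t)=(k_1*a_1)(t)+(k_\alpha*a_2)(t)+\int_0^ta_3\,dB+\int_0^t\!\!\int_Ya_4\,d\tilde N .
\]

\begin{lemma}\label{oper}
Let $r\ge2$, $1/r<\alpha_0\le1$, $\alpha,\alpha'\in[\alpha_0,1]$ and $\Lambda>0$. The following hold with constants depending only on $r,\alpha_0,\Lambda,T$.
\begin{itemize}
\item[(i)] $\|I_\alpha[a]\|_\cS\le C\|a\|_{(r)}$ and $\|I_{\alpha'}[a]-I_\alpha[a]\|_\cS\le C|\alpha'-\alpha|\,\|a\|_{(r)}$.
\item[(ii)] Each of $\|\cdot\|_\cS$ and $\|\cdot\|_H$ is equivalent to a norm $\|\cdot\|_\circ$ such that $\|I_\alpha[a]\|_\circ\le\frac12\|e\|_\circ$ whenever $e\in\cS$ and $|a(t)|\le\Lambda|e(t-)|$.
\item[(iii)] If $m\in\{2,\infty\}$, $0\le\phi,\psi\in L^m(0,T)$ and $\phi\le\psi+\Lambda(k_1+k_\alpha)*\phi$ on $[0,T]$, then $\|\phi\|_m\le C\|\psi\|_m$.
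\end{itemize}
\end{lemma}
\begin{proof}
Let $r'=r/(r-1)$. Since $(1-\alpha_0)r'<1$ and $\partial_\alpha k_\alpha=t^{\alpha-1}(1+\alpha\log t)$, the map $\alpha\mapsto k_\alpha$ is Lipschitz from $[\alpha_0,1]$ to $L^{r'}$. The convolution of an $L^{r'}$ function with an $L^r$ function is continuous. So (i) follows from the inequalities of H\"older and Doob and It\^o's isometry.

Choose $\vartheta\ge8\Lambda^2$ such that $\Lambda\int e^{-\vartheta t}(k_1+k_\alpha)dt\le\frac14$ for all $\alpha\in[\alpha_0,1]$. Multiplying by $e^{-\vartheta t}$ and using Young's inequality gives (iii).

For $H$, take $\|z\|_\circ=\|e^{-\vartheta t}z\|_H$. The convolutions in $I_\alpha[a]$ contribute at most $\frac14\|e\|_\circ$, and the martingale contributes at most $\Lambda(2\vartheta)^{-1/2}\|e\|_\circ\le\frac14\|e\|_\circ$.

For $\cS$, let $n_z(t)=\E\sup_{s\le t}e^{-2\vartheta s}|z(s)|^2$. Doob's inequality gives
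\[
n_{I_\alpha[a]}(t)\le\tfrac18n_e(t)+8\Lambda^2e^{2\vartheta T}\int_0^tn_e(s)ds .
\]
Hence $\|z\|_\circ^2=\sup_te^{-\vartheta't}n_z(t)$ works with $\vartheta'=64\Lambda^2e^{2\vartheta T}$.
\end{proof}

\begin{lemma}\label{fourier}
Let $\alpha\in(0,1]$, $k\in\{k_\alpha,k_1\}$, $\phi\in L^2(\R)$ and $0<h\le1$. Then
\begin{align}
\|\Delta_h(k*\phi)\|_2^2&\le Ch^2\|\phi\|_2^2+C\sum_{j\ge0}\min(1,4^jh^2)\,4^{-\alpha j}\|\Delta_{2^{-j}}\phi\|_2^2,\label{F1}\\
\|k*\phi\|_2^2&\le Ch^{2\alpha}\|\phi\|_2^2+C\sum_{1\le2^j\le1/h}4^{-\alpha j}\|m_{2^{-j}}\phi\|_2^2.\label{F2}
\end{align}
Moreover,
\begin{equation}\label{sum}
h^{2\alpha+1}+h^2\sum_{1\le2^j\le1/h}2^{(1-2\alpha)j}\le C\varpi_\alpha(h)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Splitting the Fourier integral at $t=1/|\tau|$ and integrating the second part by parts gives $|\hat k(\tau)|\le C(1+|\tau|)^{-\alpha}$. We now use Plancherel's theorem. The multiplier of $\Delta_h$ has modulus at most $\min(2,h|\tau|)$. The multiplier of $\Delta_{2^{-j}}$ has modulus at least $2\sin\frac12$ on $2^j\le|\tau|\le2^{j+1}$. This gives \eqref{F1}. The multiplier of $m_{2^{-j}}$ has modulus at least $2\sin\frac12$ on $|\tau|\le2^j$, which gives \eqref{F2}. The sum in \eqref{sum} is geometric.
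\end{proof}

\subsection{Solutions of SFDVI with L\'evy jump}

We regard $f_\lambda=(b_\lambda,\sigma_{1\lambda},\sigma_\lambda,G_\lambda)$ as a Borel map from $[0,T]\times\R^p\times\R^q$ to $\mathcal E$. The process $F_\lambda(\cdot,\cdot,x,u)$ is assumed predictable for each $(x,u)$.

\begin{defn}
A solution of ${\bf MPS}(\lambda,\mu)$ is a pair $(x,u)\in\cS\times H$ that satisfies the last line of \eqref{MPS} and
\[
x=p_\lambda+I_{\alpha_\lambda}[f_\lambda(\cdot,x(\cdot-),u)].
\]
\end{defn}

The predictable process $u$ plays the role of $u(t-)$ in \cite{ZZH2}. For $\alpha>\frac12$, Lemma \ref{oper}(i) with $r=2$ shows that the square integrable solutions considered there have versions in $\cS\times H$.

\section{Mosco convergence of sets and estimates for solution maps}

In this section we compare the solutions of two static variational inequalities, first pointwise and then against test functions. For nonempty closed convex sets $K,K'\subset\R^q$, put
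\[
d_j(K,K')=\sup_{v\in\R^q}\frac{|\dist(v,K)-\dist(v,K')|}{(1+|v|)^j},\qquad j=0,1,2 .
\]
Then $d_2\le d_1\le d_0$, the distance $d_1$ is always finite, and $d_0$ is the Hausdorff distance.

\begin{lemma}\label{mosco}
$K_n$ Mosco converges to $K$ if and only if $d_2(K_n,K)\to0$. For cones, this is also equivalent to $d_1(K_n,K)\to0$.
\end{lemma}
\begin{proof}
In $\R^q$, Mosco convergence is Painlev\'e--Kuratowski convergence, which is equivalent to pointwise convergence of the distance functions \cite[Corollary 4.7]{RW}. These functions are $1$-Lipschitz, so they then converge locally uniformly and are bounded by $C+|v|$. This proves the first claim. For cones they are positively homogeneous, so $d_1$ is their uniform distance on the unit sphere.
\end{proof}

Fix $L,\bar c>0$ and $\xi\ge1$. We call a pair $(F,K)$, with $F:\R^p\times\R^q\to\R^q$, \emph{admissible} if $\dist(0,K)\le L$, $|F(0,0)|\le\xi$ and
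\begin{equation}\label{mono}
\begin{gathered}
|F(x,u)-F(x',u')|\le L(|x-x'|+|u-u'|),\\
\langle F(x,u)-F(x,u'),u-u'\rangle\ge\bar c|u-u'|^2 .
\end{gathered}
\end{equation}
The map $u\mapsto P_K(u-\bar cL^{-2}F(x,u))$ is then a contraction. Its fixed point $S(x)$ is the unique $u\in K$ with $\langle F(x,u),v-u\rangle\ge0$ for all $v\in K$. We call $S$ the solution map. The next estimate is classical in substance \cite{AW,Yen1}.

\begin{lemma}\label{static}
Let $S,S'$ be the solution maps of admissible pairs $(F,K)$, $(F',K')$. Then $S$ is $(L/\bar c)$-Lipschitz, $|S(x)|\le C(\xi+|x|)$, and for $j=0,1,2$,
\[
|S'(x)-S(x)|\le C|(F'-F)(x,S'(x))|+Cd_j(K,K')^{1/2}(\xi+|x|)^{(j+1)/2}.
\]
The constant $C$ depends only on $L$ and $\bar c$.
\end{lemma}
\begin{proof}
Testing with $v_0=P_K(0)$ gives $\bar c|S(x)-v_0|\le|F(x,v_0)|$, which is the growth bound. Let $u=S(x)$ and $u'=S'(x)$. Testing the two inequalities with $P_K(u')$ and $P_{K'}(u)$ gives
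\begin{align*}
\langle F'(x,u')-F(x,u),u'-u\rangle&\le|F(x,u)|\dist(u',K)+|F'(x,u')|\dist(u,K')\\
&\le Cd_j(K,K')(\xi+|x|)^{j+1}.
\end{align*}
The left side is at least $\bar c|u'-u|^2-|(F'-F)(x,u')|\,|u'-u|$, and the comparison follows. The same computation with $K'=K$ and $F'(x,\cdot)=F(x',\cdot)$ gives the Lipschitz bound.
\end{proof}

The square root disappears when the difference is integrated in $x$.

\begin{thm}\label{weak}
Let $(F,K)$ and $(F,K')$ be admissible, with solution maps $S$ and $S'$. Suppose that $F$ has an $L$-Lipschitz derivative and $F_xF_x^\top\ge\kappa I_q$ for some $\kappa>0$. Let $\Phi:\R^p\times\R^q\to\R$ be $L$-Lipschitz and differentiable in $u$, with $\nabla_u\Phi$ also $L$-Lipschitz. Then, for $R\ge1$ and $\phi\in C_c^\infty(B_R)$,
\[
\Big|\int\big(\Phi(x,S'(x))-\Phi(x,S(x))\big)\phi(x)\,dx\Big|\le CR^3d_2(K,K')\|\phi\|_{W^{1,1}},
\]
where $C$ depends only on $p,q,L,\bar c,\kappa,\xi$.
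\end{thm}
\begin{proof}
Step 1: We reduce to compact sets. Let $D$ be a closed ball about $0$, of radius $CR\ge L$, that contains $S(B_R)$ and $S'(B_R)$. Put
\[
K_0=\conv\big((K\cap D)\cup P_K(K'\cap D)\big),\qquad K_1=\conv\big((K'\cap D)\cup P_{K'}(K\cap D)\big).
\]
These sets are compact and convex, and $d_0(K_0,K_1)\le CR^2d_2(K,K')$. Since $K\cap D\subset K_0\subset K$ and $K'\cap D\subset K_1\subset K'$, their solution maps agree with $S$ and $S'$ on $B_R$.

For $\theta\in[0,1]$, the set $K_\theta=(1-\theta)K_0+\theta K_1$ has support function $h_\theta=(1-\theta)h_0+\theta h_1$, and $(F,K_\theta)$ is admissible. Let $u(\theta,\cdot)$ be its solution map, and put
\[
n(\theta,x)=-F(x,u(\theta,x)),\qquad \psi(\theta,x)=(h_1-h_0)(n(\theta,x)).
\]
The variational inequality says that $\langle n,u\rangle=h_\theta(n)$. On $B_R$ we have
\begin{equation}\label{psi}
|\psi|\le d_0(K_0,K_1)|n|\le CR^3d_2(K,K').
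\end{equation}

Step 2: We show that $u$ is Lipschitz in $\theta$. Fix $x$ and write $u=u(\theta,x)=(1-\theta)v_0+\theta v_1$, where $v_i$ maximizes $\langle n,\cdot\rangle$ on $K_i$. Then $\tilde u=(1-\theta')v_0+\theta'v_1$ maximizes $\langle n,\cdot\rangle$ on $K_{\theta'}$. Hence $u'=u(\theta',x)$ satisfies $\langle F(x,u')-F(x,u),u'-\tilde u\rangle\le0$. By \eqref{mono},
\[
\bar c|u'-u|\le L|\tilde u-u|=L|\theta'-\theta|\,|v_1-v_0| .
\]
So $u$, $n$ and $\psi$ are Lipschitz in $(\theta,x)$. The size of the Lipschitz constant in $\theta$ will not be used.

Step 3: We compute $\dot u=\partial_\theta u$. The function
\[
(\theta',x')\mapsto\langle n(\theta,x),u(\theta',x')\rangle-h_{\theta'}(n(\theta,x))
\]
is nonpositive and vanishes at $(\theta,x)$. Therefore, almost everywhere,
\begin{equation}\label{leg}
\langle n,\partial_{x_i}u\rangle=0,\qquad\langle n,\dot u\rangle=\psi .
\end{equation}
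For Lipschitz maps $n,u$ and any two coordinates $a,b$, mollification of $u$ shows that
\[
\partial_a\langle n,\partial_bu\rangle-\partial_b\langle n,\partial_au\rangle=\langle\partial_an,\partial_bu\rangle-\langle\partial_bn,\partial_au\rangle
\]
in the sense of distributions. Put $U=D_xu$, $E=-F_x$ and $\Theta=F_u^\top-F_u$, with the derivatives of $F$ evaluated at $(x,u)$. Then $D_xn=E-F_uU$ and $\partial_\theta n=-F_u\dot u$. Apply the last identity to the pairs $(x_i,x_j)$ and $(x_i,\theta)$. By \eqref{leg},
\begin{equation}\label{two}
E^\top U-U^\top E=U^\top\Theta U,\qquad(E^\top-U^\top\Theta)\dot u=\nabla_x\psi .
\end{equation}
Let $E^+=E^\top(EE^\top)^{-1}$, so that $EE^+=I_q$, and let $V=UE^+$. Then \eqref{two} yields
\[
V-V^\top=V^\top\Theta V,\qquad(I_q-V^\top\Theta)\dot u=(E^+)^\top\nabla_x\psi .
\]
The first identity gives $(I_q-V^\top\Theta)(I_q+V\Theta)=I_q$. Consequently
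\begin{equation}\label{udot}
\dot u=(I_q+UE^+\Theta)(E^+)^\top\nabla_x\psi\quad\text{a.e.}
\end{equation}

Step 4: We integrate by parts. Put $\ell=\nabla_u\Phi(x,u)$ and $\Sigma=E^+\Theta^\top(E^+)^\top$. By \eqref{udot},
\[
\partial_\theta\Phi(x,u)=\langle Z,\nabla_x\psi\rangle,\qquad Z=E^+\ell+\sum_{i=1}^q\ell_i\Sigma\nabla_xu_i .
\]
The functions $E^+$, $\ell$ and $\Sigma$ are bounded and Lipschitz in $x$, with constants of the stated form, and $\Sigma$ is skew-symmetric. If $W$ is a Lipschitz skew-symmetric matrix field and $v$ is a Lipschitz function, then
\[
\dv(W\nabla v)=\sum_{j,k}(\partial_jW_{jk})\partial_kv
\]
in distributions. Indeed, the second derivatives cancel for smooth $v$, and the general case follows by mollification. Thus $|Z|+|\dv_xZ|\le C$. The integral in the statement equals
\[
\int_0^1\!\!\int\phi\,\langle Z,\nabla_x\psi\rangle\,dx\,d\theta=-\int_0^1\!\!\int\psi\,\big(\langle Z,\nabla\phi\rangle+\phi\dv_xZ\big)\,dx\,d\theta,
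\]
and \eqref{psi} completes the proof.
\end{proof}

\begin{remark}
The first identity in \eqref{leg} is the familiar Legendrian property of normal bundles (see \cite{Fu}). Formula \eqref{udot} is affine in $U$ even when $F_u$ is not symmetric. This is why the curvature of $K$ and $K'$ does not enter the estimate.
\end{remark}

\section{Averaging along nondegenerate jump diffusions}

This section shows that a function which is small in the sense of Theorem \ref{weak} has a small integral along a noisy path. For bounded $g$, put
\[
\|g\|_{-1}=\sup\Big\{\Big|\int g\phi\,dx\Big|:\ \phi\in C_c^\infty(\R^p),\ \|\phi\|_{W^{1,1}}\le1\Big\}.
\]

\begin{assumption}\label{noise}
The maps $\sigma(t,x)$ and $G(t,x,y)$ are Borel. There are $L,\kappa>0$ and a bounded function $\rho\in L^2(\nu)$ such that
\begin{itemize}
\item[(i)] $|\sigma|\le L$, $\ |\sigma(t,x)-\sigma(t,x')|\le L|x-x'|$ and $\sigma\sigma^\top\ge\kappa I_p$;
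\item[(ii)] $|G(t,x,y)|\le\rho(y)$ and $|G(t,x,y)-G(t,x',y)|\le\rho(y)|x-x'|$.
\end{itemize}
\end{assumption}

The next lemma is a version, for jump diffusions, of Davie's estimate \cite{Da}; compare \cite[Lemma 2.4]{GL}. Its proof combines the standard $L^2$ bound for Feynman--Kac semigroups \cite[Appendix 1]{KL} with Nash's iteration \cite{Na,FS}.

\begin{lemma}\label{davie}
Let Assumption \ref{noise} hold with $\rho\le\frac12$, and let $\gamma\in(0,\frac12)$. Let $X$ solve
\[
dX=\sigma(\tau,X(\tau-))dB+\int_YG(\tau,X(\tau-),y)\tilde N(d\tau,dy)
\]
on $I=[s,t]\subset[0,T]$, with $X(s)$ independent of the later increments of $(B,N)$. Let $g(\tau,x)$ be bounded, Borel and uniformly Lipschitz in $x$, with $\|g(\tau,\cdot)\|_{-1}\le1$. Then $A=\int_s^\cdot g(\tau,X(\tau))d\tau$ satisfies
\[
\big\|[A]_{\gamma,I}\big\|_{L^m(\Omega)}\le C\sqrt m\,|I|^{1/2-\gamma},\qquad m\ge1 .
\]
The constant $C$ does not depend on $m$, $I$, $X(s)$ or $g$.
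\end{lemma}
\begin{proof}
By conditioning, we may assume that $X(s)=x_0$ is deterministic. Mollify $\sigma$, $G$ and $g$ in $x$, and restrict $\nu$ to $\{\rho>1/n\}$. The hypotheses persist, with $\kappa/2$ in place of $\kappa$. The corresponding solutions converge in $\cS$ by Lemma \ref{oper}. By Fatou's lemma, we may therefore assume that $\nu$ is finite and that all $x$-derivatives of $\sigma,G,g$ are bounded. The constants in Steps 1--3 do not depend on this regularization.

With $a=\sigma\sigma^\top$, the generator is
\[
\cL_\tau v=\tfrac12a:D^2v+\int_Y\big(v(x+G)-v(x)-\langle G,\nabla v\rangle\big)\nu(dy).
\]
For $0\le\vartheta\le1$, the map $x\mapsto x+\vartheta G$ is a diffeomorphism with Jacobian at least $2^{-p}$. Thus Lemma \ref{known}(vi) applies to $\cL_\tau+\theta g$, for $\theta\in\R$, in each triple $W^{j+1,2}\subset W^{j,2}\subset W^{j-1,2}$. For $t_1\in I$ and $0\le\phi\in C_c^\infty$, we obtain a solution of
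\[
\partial_\tau w+\cL_\tau w+\theta gw=0,\qquad w(t_1)=\phi,
\]
which is Lipschitz in time with values in every $W^{j,2}$. By It\^o's formula,
\begin{equation}\label{FK}
w(\tau,x)=\E\Big[e^{\theta\int_\tau^{t_1}g(\tau',X(\tau'))d\tau'}\phi(X(t_1))\,\Big|\,X(\tau)=x\Big]\ge0 .
\end{equation}

Step 1: We prove that, for $v\in\bigcap_jW^{j,2}$,
\begin{equation}\label{energy}
\int v\,\cL_\tau v\,dx\le-c\|\nabla v\|_2^2+C_0\|v\|_2^2 .
\end{equation}
After an integration by parts, the second order term contributes at most $-c\|\nabla v\|_2^2+C\|v\|_2\|\nabla v\|_2$. For the jump term put $\chi=v^2$. Then
\[
2v\,\big(v(x+G)-v-\langle G,\nabla v\rangle\big)\le\chi(x+G)-\chi-\langle G,\nabla\chi\rangle .
\]
Since $\int\chi(x+G)\det(I_p+D_xG)dx=\int\chi\,dx$, the integral of the right side is
\[
\int\chi(x+G)\big(1+\dv G-\det(I_p+D_xG)\big)dx+\int\big(\chi-\chi(x+G)\big)\dv G\,dx .
\]
The first term is at most $C\rho^2\|\chi\|_1$. The second is at most $C\rho^2\|\nabla\chi\|_1\le C\rho^2\|v\|_2\|\nabla v\|_2$. Integration in $y$ and Young's inequality give \eqref{energy}.

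We also have $|\int gv^2dx|\le\|v\|_2^2+2\|v\|_2\|\nabla v\|_2$. Hence $\int v(\cL_\tau+\theta g)v\,dx\le C(1+\theta^2)\|v\|_2^2$, and
\begin{equation}\label{L2}
\|w(\tau)\|_2\le Ce^{C\theta^2(t_1-\tau)}\|\phi\|_2 .
\end{equation}

Step 2: We show that $X(s+h)$ has a density with $L^2$ norm at most $Ch^{-p/4}$. Take $\theta=0$ and $t_1=s+h$. For $j\ge1$ put
\[
y_j(\tau)=e^{-2C_0\tau}\int w(t_1-\tau,x)^{2^j}dx .
\]
Convexity gives $nw^{n-1}\cL w\le\cL(w^n)$ for integers $n\ge1$. So \eqref{energy} yields $y_j'\le-c\|\nabla(w^{2^{j-1}})\|_2^2$, and each $y_j$ is nonincreasing. By Nash's inequality, $y_{j+1}'\le-c\,y_{j+1}^{1+2/p}y_j^{-4/p}$. Therefore
\[
y_{j+1}(\tau+2^{-j}h)\le C(2^{-j}h)^{-p/2}y_j(\tau)^2,
\]
with $C$ independent of $j$. Take the $2^{j+1}$-th root and iterate, starting from $j=1$ and $\tau=0$. This gives $\|w(s)\|_\infty\le Ch^{-p/4}\|\phi\|_2$. The claim follows from \eqref{FK} by duality.

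Step 3: We derive Gaussian tails. Let $D_h=A(s+2h)-A(s+h)$ and $R\ge1$. Choose $\phi\ge0$ equal to $1$ on $x_0+B_{R\sqrt h}$, with $\|\phi\|_2\le C(R\sqrt h)^{p/2}$. The Markov property, \eqref{FK}, \eqref{L2} and Step 2 give
\[
\E\big[e^{\theta D_h}\phi(X(s+2h))\big]\le CR^{p/2}e^{C\theta^2h}.
\]
Also $\PP(|X(s+2h)-x_0|\ge R\sqrt h)\le CR^{-2}$. Optimizing in $\theta$, we obtain
\[
\PP(|D_h|>\ell\sqrt h)\le CR^{p/2}e^{-c\ell^2}+CR^{-2},\qquad\ell>0 .
\]
The choice $R=e^{c\ell^2/p}$ shows that $\|D_h\|_{L^m(\Omega)}\le C\sqrt{mh}$. Summing over $h=2^{-j}(t-s)$, $j\ge1$, gives
\[
\|A(t)-A(s)\|_{L^m(\Omega)}\le C\sqrt{m(t-s)} .
\]
By the Markov property, the same bound holds on each subinterval. Finally, apply Lemma \ref{known}(ii) with a fixed exponent $m_0>(\frac12-\gamma)^{-1}$, and use Minkowski's inequality in $L^{m/m_0}(\Omega)$ for $m\ge m_0$. Smaller $m$ follow from Jensen's inequality.
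\end{proof}

We now allow an arbitrary drift, larger jumps and polynomial growth.

\begin{lemma}\label{avg}
Let Assumption \ref{noise} hold, $\gamma\in(0,\frac12)$ and $\beta\in H$. Let $z$ solve
\begin{equation}\label{zeq}
dz=\beta\,dt+\sigma(t,z(t-))dB+\int_YG(t,z(t-),y)\tilde N(dt,dy),
\end{equation}
with $\|z^*\|_{L^{14}(\Omega)}\le L_1$. Let $g$ be Borel and uniformly Lipschitz in $x$, with $g(\cdot,0)$ bounded and
\[
\Big|\int g(t,x)\phi(x)dx\Big|\le R^3\|\phi\|_{W^{1,1}}\qquad\text{for all }R\ge1,\ \phi\in C_c^\infty(B_R).
\]
Put $A=\int_0^\cdot g(t,z(t))dt$. Then there is a random variable $W\ge0$ with $\|W\|_{L^2(\Omega)}\le C$ such that, for each interval $I\subset[0,T]$,
\[
\E[A]_{\gamma,I}^2\le C|I|^{1-2\gamma}\Big(1+\E\Big[W\int_I|\beta|^2dt\Big]\Big).
\]
The constant $C$ depends only on $\gamma$, $L_1$, $T$, the dimensions and the data in Assumption \ref{noise}.
\end{lemma}
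\begin{proof}
The set $Y_1=\{\rho>\frac12\}$ has finite measure, so $J=1+N([0,T]\times Y_1)$ has moments of all orders.

Step 1: Suppose first that $g$ is bounded and $\|g(t,\cdot)\|_{-1}\le1$. Put
\[
\tilde\beta=\beta-\int_{Y_1}G(t,z(t-),y)\nu(dy),\qquad\zeta=1_I\,\sigma^\top(\sigma\sigma^\top)^{-1}\tilde\beta,\qquad D=e^{-\int\zeta\cdot dB-\frac12\int|\zeta|^2dt}.
\]
Then $|\zeta|\le C(1+|\beta|)$. Let $\Xi=|I|^{\gamma-1/2}[A]_{\gamma,I}/J$.

Assume for the moment that $\int|\zeta|^2dt$ is bounded. Under $\mathbb Q=D\,\PP$, the process $\tilde B=B+\int_0^\cdot\zeta\,dt$ is a Brownian motion independent of $N$, and on $I$,
\[
dz=\sigma\,d\tilde B+\int_{Y\setminus Y_1}G\,d\tilde N+\int_{Y_1}G\,dN .
\]
Condition on the restriction of $N$ to $I\times Y_1$. Its atoms divide $I$ into $J_I\le J$ intervals. On each of them Lemma \ref{davie} applies, with $\nu$ restricted to $Y\setminus Y_1$. The seminorm on $I$ is at most the sum of the seminorms on these intervals. So $\|\Xi\|_{L^m(\mathbb Q)}\le C\sqrt m$ for all $m$, and for a small $c>0$,
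\begin{equation}\label{exp}
\E\big[De^{2c\Xi^2}\big]\le2 .
\end{equation}
In general, set $\tilde\beta$ equal to zero after $\int_0^\cdot|\zeta|^2dt$ reaches $n$, and continue $z$ by the resulting equation. Almost surely this changes nothing on $I$ once $n$ is large. Thus \eqref{exp} persists by Fatou's lemma.

Since $\E\exp(\int\zeta\cdot dB-\frac12\int|\zeta|^2dt)\le1$, the Cauchy--Schwarz inequality and \eqref{exp} give
\[
\E\exp\Big(c\Xi^2-\tfrac12\int|\zeta|^2dt\Big)\le\sqrt2 .
\]
Let $Z$ be the positive part of this exponent. Then $\E e^Z\le3$ and
\begin{equation}\label{path}
[A]_{\gamma,I}^2\le C|I|^{1-2\gamma}J^2\Big(1+Z+\int_I|\beta|^2dt\Big).
\end{equation}

Step 2: We localize. For $j\ge0$, let $\chi_j\in C_c^\infty(B_{2^{j+2}})$ equal $1$ on $B_{2^{j+1}}$, with $|\chi_j|+|\nabla\chi_j|\le C$. Then $\|\chi_jg(t,\cdot)\|_{-1}\le C8^j$. On the event $\Omega_j=\{2^j\le1+z^*<2^{j+1}\}$, we may replace $g$ by $\chi_jg$ in $A$. So \eqref{path} gives
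\[
\E[A]_{\gamma,I}^2\le C|I|^{1-2\gamma}\sum_{j\ge0}2^{6j}\Big(\PP(\Omega_j)^{1/2}+\E\Big[1_{\Omega_j}J^2\int_I|\beta|^2dt\Big]\Big).
\]
Here $\PP(\Omega_j)^{1/2}\le C2^{-7j}$. The lemma follows with $W=J^2(1+z^*)^6$, whose $L^2$ norm is bounded by H\"older's inequality.
\end{proof}

\section{Stability rates for SFDVI with L\'evy jump}

We now turn to \eqref{MPS}. We first treat general Lipschitz systems, then nondegenerate systems, and finally the optimality of the rates.

\subsection{General systems}

\begin{assumption}\label{basic}
There are $L,\bar c>0$, $r\ge2$, $\alpha_0\in(1/r,1]$ and a predictable process $\xi\ge1$ with $\|\xi\|_{(r)}<\infty$ such that, for all $\lambda$ and $\mu$:
\begin{itemize}
\item[(i)] $\alpha_\lambda\in[\alpha_0,1]$, $\ p_\lambda\in L^2(\Omega,\mathcal F_0)$ and $\dist(0,K_\mu)\le L$;
\item[(ii)] $|f_\lambda(t,x,u)|\le L(1+|x|+|u|)$, and $f_\lambda$ is Lipschitz in $(x,u)$ with a constant $L_\lambda$ that may depend on $\lambda$;
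\item[(iii)] $F_\lambda(t,\omega,\cdot,\cdot)$ satisfies \eqref{mono}, and $|F_\lambda(t,\omega,0,0)|\le\xi(t,\omega)$.
\end{itemize}
\end{assumption}

If $\sup_t\xi(t)\in L^2(\Omega)$, then $r$ may be arbitrarily large, so every $\alpha_0>0$ is allowed. We measure the perturbation in $\lambda$ by
\[
\eta(\lambda,\lambda')=\|p_{\lambda'}-p_\lambda\|_{L^2(\Omega)}+|\alpha_{\lambda'}-\alpha_\lambda|+\sup_{t,\omega,x,u}\frac{|f_{\lambda'}-f_\lambda|+|F_{\lambda'}-F_\lambda|}{1+|x|+|u|}.
\]

\begin{thm}\label{exist}(Existence and uniqueness)
Under Assumption \ref{basic}, ${\bf MPS}(\lambda,\mu)$ has a unique solution $(x_{\lambda,\mu},u_{\lambda,\mu})$, and $\|x_{\lambda,\mu}\|_\cS\le C(1+\|p_\lambda\|_{L^2(\Omega)})$.
\end{thm}
\begin{proof}
We eliminate $u$ pointwise, as is also done in \cite{SZH}. Let $S(t,\omega,\cdot)$ be the solution map of $(F_\lambda(t,\omega,\cdot,\cdot),K_\mu)$. It is predictable, being a limit of Picard iterates. By Lemma \ref{static}, the map $\bar f(t,x)=f_\lambda(t,x,S(t,x))$ is Lipschitz in $x$ and satisfies $|\bar f|\le C(\xi+|x|)$. The system is equivalent to
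\[
u(t)=S(t,x(t-)),\qquad x=p_\lambda+I_{\alpha_\lambda}[\bar f(\cdot,x(\cdot-))].
\]
By Lemma \ref{oper}, the second equation is a fixed point problem for a contraction of $\cS$. For the bound, split $\bar f(t,x(t-))$ into two parts bounded by $C|x(t-)|$ and $C\xi(t)$, and apply parts (ii) and (i) of that lemma.
\end{proof}

\begin{thm}\label{general}(Multi-parameter stability)
Let Assumption \ref{basic} hold. Fix $(\lambda,\mu)$, write $(x,u)$ for its solution, and put $w(t)=\xi(t)+|x(t-)|$.
\begin{itemize}
\item[(i)] For all $(\lambda',\mu')$ and $j\in\{1,2\}$,
\[
\|x_{\lambda',\mu'}-x\|_\cS+\|u_{\lambda',\mu'}-u\|_H\le C\eta(\lambda,\lambda')+C\|w^{(j+1)/2}\|_{(r)}\,d_j(K_\mu,K_{\mu'})^{1/2}.
\]
The constant $C$ does not depend on $\lambda',\mu,\mu'$. For $j=1$, the norm of $w$ is always finite.
\item[(ii)] Suppose that $p_{\lambda_m}\to p_\lambda$ in $L^2(\Omega)$, $\alpha_{\lambda_m}\to\alpha_\lambda$, and $K_{\mu_n}$ Mosco converges to $K_\mu$. Suppose also that $(f_{\lambda_m},F_{\lambda_m})\to(f_\lambda,F_\lambda)$ locally uniformly in $(x,u)$, for a.e.\ $(t,\omega)$. Then
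\[
\|x_{\lambda_m,\mu_n}-x\|_\cS+\|u_{\lambda_m,\mu_n}-u\|_H\to0\qquad\text{as }m,n\to\infty .
\]
\end{itemize}
\end{thm}
\begin{proof}
Primes refer to $(\lambda',\mu')$, and $e=x'-x$. Define the predictable process
\[
\varrho(t)=\sup_{|z-x(t-)|\le w(t)}\big(|\bar f'(t,z)-\bar f(t,z)|+|S'(t,z)-S(t,z)|\big),
\]
and put $a(t)=\bar f'(t,x'(t-))-\bar f(t,x(t-))$. We claim that
\begin{equation}\label{asplit}
|a(t)|+|u'(t)-u(t)|\le C|e(t-)|+\varrho(t).
\end{equation}
If $|e(t-)|\le w(t)$, this follows from the Lipschitz continuity of $\bar f$ and $S$. Otherwise, the growth bounds show that the left side is at most $C(w(t)+|e(t-)|)\le2C|e(t-)|$.

Write $a=a^1+a^2$ with $|a^1|\le C|e(\cdot-)|$ and $|a^2|\le\varrho$. Then
\[
e=p_{\lambda'}-p_\lambda+(I_{\alpha'}-I_\alpha)[\bar f(\cdot,x(\cdot-))]+I_{\alpha'}[a^1]+I_{\alpha'}[a^2].
\]
Lemma \ref{oper} and \eqref{asplit} give
\begin{equation}\label{master}
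\|e\|_\cS+\|u'-u\|_H\le C\big(\|p_{\lambda'}-p_\lambda\|_{L^2(\Omega)}+|\alpha'-\alpha|+\|\varrho\|_{(r)}\big).
\end{equation}
By Lemma \ref{static}, we have $\varrho\le Cw$ and
\[
\varrho\le C\sup_{|z|+|v|\le Cw}\big(|f_{\lambda'}-f_\lambda|+|F_{\lambda'}-F_\lambda|\big)(t,z,v)+Cd_j(K_\mu,K_{\mu'})^{1/2}w^{(j+1)/2}.
\]
This proves (i). In the situation of (ii), the same bound with $j=2$ and Lemma \ref{mosco} show that $\varrho\to0$ almost everywhere. Since $\varrho\le Cw$, dominated convergence in $t$ and then in $\omega$ gives $\|\varrho\|_{(r)}\to0$. Now (ii) follows from \eqref{master}.
\end{proof}

\begin{remark}
Theorem \ref{general}(ii) contains \cite[Theorem 4.2]{ZZH2}. Take $r=2$ and $\xi=2+|F_\lambda(\cdot,\cdot,0,0)|$, and discard finitely many terms of the sequences. In \cite{ZZH2}, Lipschitz continuity and strong monotonicity of $F_\lambda$ are imposed in integrated form. Testing with processes $x1_A$ and $u1_A$, for predictable sets $A$ and rational $x,u$, gives \eqref{mono} for a version of $F_\lambda$. The condition $0\in K_\mu$ is not needed.
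\end{remark}

\subsection{Nondegenerate systems}

The next assumption concerns only the unperturbed parameter $\lambda$.

\begin{assumption}\label{nondeg}\leavevmode
\begin{itemize}
\item[(i)] $\sigma_\lambda$ and $G_\lambda$ do not depend on $u$ and satisfy Assumption \ref{noise}, and $p_\lambda\in L^{14}(\Omega)$.
\item[(ii)] $F_\lambda$ is deterministic, its derivative in $(x,u)$ is $L$-Lipschitz in $(x,u)$, and $(F_\lambda)_x(F_\lambda)_x^\top\ge\kappa I_q$.
\item[(iii)] $b_\lambda$ and $\sigma_{1\lambda}$ are differentiable in $u$, and these derivatives are $L$-Lipschitz in $(x,u)$.
\item[(iv)] $|(\sigma_{1\lambda},F_\lambda)(t,x,u)-(\sigma_{1\lambda},F_\lambda)(s,x,u)|\le L(1+|x|+|u|)|t-s|^{1/2}$.
\end{itemize}
\end{assumption}

\begin{thm}\label{main}(Sharp multi-parameter stability)
Let Assumption \ref{basic} hold, let $\lambda$ satisfy Assumption \ref{nondeg}, and put $\alpha=\alpha_\lambda$. There is a constant $C$ such that, for all $\lambda',\mu,\mu'$ with $\delta=d_2(K_\mu,K_{\mu'})\le1$,
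\begin{align}
\|x_{\lambda',\mu'}-x_{\lambda,\mu}\|_H&\le C\big(\eta(\lambda,\lambda')+\varpi_\alpha(\delta)\big),\label{mainx}\\
\|u_{\lambda',\mu'}-u_{\lambda,\mu}\|_H&\le C\big(\eta(\lambda,\lambda')+\delta^{1/2}\big).\label{mainu}
\end{align}
If $\alpha>\frac12$, then also
\begin{equation}\label{mainS}
\|x_{\lambda',\mu'}-x_{\lambda,\mu}\|_\cS\le C\big(\eta(\lambda,\lambda')+\delta\big).
\end{equation}
\end{thm}
\begin{proof}
By Theorem \ref{general}(i), passing from $(\lambda,\mu')$ to $(\lambda',\mu')$ costs at most $C\eta(\lambda,\lambda')$. So we may take $\lambda'=\lambda$ and $\delta>0$, and we drop the index $\lambda$. Since $F(\cdot,0,0)$ is bounded, we may take $\xi$ constant. Write $x=x_{\lambda,\mu}$, $x'=x_{\lambda,\mu'}$ and $\varpi=\varpi_\alpha(\delta)$. Put $\bar b(t,x)=b(t,x,S(t,x))$, and define $\bar\sigma_1,\bar b',\bar\sigma_1'$ similarly. Then
\[
x=p_\lambda+k_1*\bar b(\cdot,x)+\psi+M,\qquad\psi=k_\alpha*\phi,\qquad\phi(t)=\bar\sigma_1(t,x(t))1_{[0,T]}(t),
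\]
where $M$ is the martingale part. Lemma \ref{oper}(iii) gives $x^*\le C(1+|p_\lambda|+M^*)$. Hence $\|x^*\|_{L^{14}(\Omega)}\le C$ by Lemma \ref{known}(iv). The rest of the proof has five steps.

Step 1: We prove that
\begin{equation}\label{reg}
\big\|\,\|\Delta_h\psi\|_2^2\,\big\|_{L^2(\Omega)}\le C\varpi_\alpha(h)^2,\qquad0<h\le1 .
\end{equation}
By Assumption \ref{nondeg}(iv) and Lemma \ref{static},
\[
|\bar\sigma_1(t,z)-\bar\sigma_1(s,z')|\le C|z-z'|+C(1+|z|)|t-s|^{1/2}.
\]
Since $\Delta_h\psi=k_\alpha*\Delta_h\phi$, it follows that on $[0,T]$,
\[
|\Delta_h\phi|\le C(1+x^*)(\sqrt h+1_{[0,h)})+C|\Delta_hM|1_{[h,T]}+Ck_\alpha*|\Delta_h\phi| .
\]
Outside $[0,T]$, the function $\Delta_h\phi$ is supported in $(T,T+h]$ and is bounded by $C(1+x^*)$. By Lemma \ref{oper}(iii),
\[
\|\Delta_h\phi\|_2^2\le C(1+x^*)^2h+C\int_0^h\sum_{j\ge1,\ s+jh\le T}|M(s+jh)-M(s+(j-1)h)|^2ds .
\]
Burkholder's inequality now gives $\big\|\,\|\Delta_h\phi\|_2^2\,\big\|_{L^2(\Omega)}\le Ch$. Inserting this in \eqref{F1} and using \eqref{sum} proves \eqref{reg}.

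Step 2: We approximate $x$ by a semimartingale. Put
\[
\beta(t)=\bar b(t,x(t-))+\delta^{-1}\Delta_\delta\psi(t),
\]
and let $z$ solve \eqref{zeq} with $z(0)=p_\lambda$. The process $\beta$ is predictable. Since $\psi$ vanishes on $(-\infty,0]$, we have $\int_0^t\delta^{-1}\Delta_\delta\psi\,ds=m_\delta\psi(t)$. Thus
\[
z-x=m_\delta\psi-\psi+I_\alpha[a],\qquad|a(t)|\le C|z(t-)-x(t-)|,
\]
where $a$ consists of the differences of $\sigma$ and $G$. By Lemma \ref{oper}(ii) and \eqref{reg},
\begin{equation}\label{zx}
\|z-x\|_H\le\frac C\delta\int_0^\delta\|\Delta_h\psi\|_Hdh\le C\varpi .
\end{equation}
We also have $|m_\delta\psi|\le C(1+x^*)$ and $\varpi\ge\delta$. So Lemma \ref{known}(iv) and \eqref{reg} give
\begin{equation}\label{zb}
\|z^*\|_{L^{14}(\Omega)}\le C,\qquad\Big\|\int_0^T|\beta|^2dt\Big\|_{L^2(\Omega)}\le C\varpi^2/\delta^2 .
\end{equation}

Step 3: We estimate the error in the drifts. Let $g$ be a component of $\bar b'-\bar b$ or of $\bar\sigma_1'-\bar\sigma_1$, and let $k\in\{k_1,k_\alpha\}$. We claim that
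\begin{equation}\label{gH}
\|k*g(\cdot,x)\|_H\le C\varpi .
\end{equation}
By Lemma \ref{static}, $g$ is $C$-Lipschitz in $x$ and $|g(t,x)|\le C\delta^{1/2}(1+|x|)^{3/2}$. Put $\Gamma(t)=g(t,z(t))1_{[0,T]}(t)$ and $A=\int_0^\cdot\Gamma\,dt$. Then $\E\|\Gamma\|_2^2\le C\delta$. By Theorem \ref{weak}, Lemma \ref{avg} applies to $g/(C\delta)$. For $\gamma\in(0,\frac12)$ it gives
\begin{equation}\label{AI}
\E[A]_{\gamma,I}^2\le C\delta^2|I|^{1-2\gamma}\Big(1+\E\Big[W\int_I|\beta|^2dt\Big]\Big).
\end{equation}
For $0<h\le1$, take $I=[t-h,t]\cap[0,T]$, so that $|m_h\Gamma(t)|\le h^{-1}|I|^\gamma[A]_{\gamma,I}$. Integrating over $t\in[0,T+h]$ and using \eqref{zb}, we get
\[
\E\|m_h\Gamma\|_2^2\le\frac{C\delta^2}h\Big(1+h\,\E\Big[W\int_0^T|\beta|^2dt\Big]\Big)\le C\Big(\frac{\delta^2}h+\varpi^2\Big).
\]
Now \eqref{F2} with $h=\delta$ and \eqref{sum} give
\[
\E\|k*\Gamma\|_2^2\le C\delta^{2\alpha+1}+C\sum_{1\le2^j\le1/\delta}4^{-\alpha j}(2^j\delta^2+\varpi^2)\le C\varpi^2 .
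\]
By \eqref{zx}, $\|g(\cdot,x)-\Gamma\|_H\le C\varpi$. Since $k\in L^1$, this proves \eqref{gH}.

Step 4: For $\alpha>\frac12$, we show that
\begin{equation}\label{gS}
\|k*g(\cdot,x)\|_\cS\le C\delta .
\end{equation}
Here $\varpi=\delta$. Choose $\gamma\in(1-\alpha,\frac12)$. Integration by parts gives
\[
(k*\Gamma)(t)=k(t)A(t)-\int_0^tk'(t-s)\big(A(t)-A(s)\big)ds,\qquad0<t\le T .
\]
Hence $\sup_{t\le T}|k*\Gamma|\le C[A]_{\gamma,[0,T]}$. By \eqref{AI} and \eqref{zb}, $\|k*\Gamma\|_\cS\le C\delta$. Since $k\in L^2$, we also have $\|k*(g(\cdot,x)-\Gamma)\|_\cS\le C\|x-z\|_H\le C\delta$. This proves \eqref{gS}.

Step 5: We conclude. Because $\sigma$ and $G$ do not depend on $u$,
\[
x'-x=k_1*(\bar b'-\bar b)(\cdot,x)+k_\alpha*(\bar\sigma_1'-\bar\sigma_1)(\cdot,x)+I_\alpha[a],
\]
where $a(t)=\bar f'(t,x'(t-))-\bar f'(t,x(t-))$ satisfies $|a(t)|\le C|x'(t-)-x(t-)|$. Lemma \ref{oper}(ii), with \eqref{gH} and \eqref{gS}, yields \eqref{mainx} and \eqref{mainS}. Finally, Lemma \ref{static} gives $|u'-u|\le C|x'-x|+C\delta^{1/2}(1+x^*)^{3/2}$ almost everywhere. Since $\varpi\le C\delta^{1/2}$, this proves \eqref{mainu}.
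\end{proof}

\begin{cor}
Suppose that the sets $K_\mu$ are closed convex cones with dual cones $K_\mu^*$. Replace the last line of \eqref{MPS} by
\[
K_\mu\ni u(t)\perp F_\lambda(t,\omega,x(t-),u(t))\in K_\mu^* .
\]
Then Theorems \ref{exist}--\ref{main} remain valid. Along every Mosco convergent sequence of cones, $\delta_n=d_1(K_{\mu_n},K_\mu)$ tends to zero. For fixed $\lambda$, the error of the state in $H$ is $O(\delta_n^{1/2})$ under Assumption \ref{basic}, and $O(\varpi_\alpha(\delta_n))$ if Assumption \ref{nondeg} also holds.
\end{cor}
\begin{proof}
On a cone, the complementarity problem is equivalent to the variational inequality. The rest follows from Lemma \ref{mosco} and $d_2\le d_1$.
\end{proof}

\subsection{Optimality of the rates}

The lower bounds are stated for the Hausdorff distance $d_0$, so they also hold for $d_1$ and $d_2$.

\begin{thm}\label{sharp}
Let $\alpha\in(0,1]$. For each statement below, there are mappings satisfying Assumption \ref{basic} and compact convex sets $K,K_n\subset\R^2$, with $0<\delta_n=d_0(K,K_n)\to0$, whose solutions $(x,u)$ and $(x_n,u_n)$ satisfy it for all large $n$.
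\begin{itemize}
\item[(i)] Assumption \ref{nondeg} holds and $\|u_n-u\|_H\ge c\,\delta_n^{1/2}$.
\item[(ii)] Assumption \ref{nondeg} holds and $\|x_n-x\|_H\ge c\,\varpi_\alpha(\delta_n)$.
\item[(iii)] $\|x_n-x\|_H\ge c\,\delta_n^{1/2}$, and Assumption \ref{nondeg} holds except for any prescribed one of these four conditions: $\sigma$ is independent of $u$; $G$ is independent of $u$; $\sigma\sigma^\top\ge\kappa I_p$; $F_xF_x^\top\ge\kappa I_q$.
\end{itemize}
\end{thm}
\begin{proof}
Let $T=1$ and $x=(x^1,x^2)\in\R^2\times\R^2$. Fix $\chi\in C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$. Put $\Psi(x,u)=(0,\chi(x^1)\chi(u)u)$. The basic example is
\[
x(0)=0,\quad b=0,\quad\sigma_1=\Psi,\quad\sigma=I_4,\quad G=0,\quad F(x,u)=u-x^1 .
\]
It satisfies both assumptions. Here $x^1=B^1$ is a planar Brownian motion and $u=P_K(B^1)$. For subsets $K,K_n$ of the closed unit disc,
\begin{equation}\label{ex}
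x_n-x=\big(0,\,k_\alpha*g_n(B^1)\big),\qquad g_n=\chi\,(P_{K_n}-P_K).
\end{equation}

Step 1: We prove (i). Let $K$ be the closed unit disc and $K_n$ an inscribed regular $n$-gon. Then $\delta_n=1-\cos(\pi/n)$ is of order $n^{-2}$. Let $E_n$ be the set of points $z=v+se$, where $v$ is a vertex, $1\le s\le2$, and $e$ is a unit vector whose angle with $v$ lies in $[\frac\pi{2n},\frac\pi n]$. For such a point, $P_{K_n}z=v$. The component of $P_Kz=z/|z|$ orthogonal to $v$ has length at least $\frac13\sin\frac\pi{2n}$. The set $E_n$ lies in $B_3$ and has area $3\pi/2$. Hence
\begin{equation}\label{low}
|g_n|\ge c\,\delta_n^{1/2}\ \text{on }E_n,\qquad\|g_n\|_2^2\ge c\,\delta_n .
\end{equation}
The density of $B^1(t)$ is bounded below on $B_6$ for $t\in[\frac14,1]$. So $\|u_n-u\|_H\ge\|g_n(B^1)\|_H\ge c\,\delta_n^{1/2}$.

Step 2: We prove (ii). If $\alpha>\frac12$, take instead $K=\{0\}$ and $K_n=\{(1/n,0)\}$. Then \eqref{ex} is $\delta_n$ times a fixed nonzero process.

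Let $\alpha\le\frac12$. Keep the polygons, and write $g=g_n$ and $\delta=\delta_n$. The function $g$ is supported in $B_4$, and $\|\nabla g\|_2\le C$. Theorem \ref{weak} in $\R^2$, applied after a cutoff, gives
\begin{equation}\label{gw}
\Big|\int g\phi\,dz\Big|\le C\delta\|\phi\|_{W^{1,1}(B_5)},\qquad\phi\in C^\infty(\R^2).
\end{equation}
In particular, $\int(1+|\zeta|^2)^{-1}|\hat g|^2d\zeta\le C\delta^2$. For $a>1$, it follows that
\[
\int_{|\zeta|^2>a/\delta}|\hat g|^2d\zeta\le\frac{C\delta}a,\qquad\int_{|\zeta|^2<1/(a\delta)}|\hat g|^2d\zeta\le C\delta^2+\frac{C\delta}a .
\]
Fix $a$ large. By \eqref{low}, for large $n$ the annulus $\mathcal R=\{1/(a\delta)\le|\zeta|^2\le a/\delta\}$ satisfies $\int_{\mathcal R}|\hat g|^2d\zeta\ge c\delta$.

Let $Q_s$ be the semigroup of planar Brownian motion, and put $w_\tau=\int_0^\tau k_\alpha(\tau-s)Q_sg\,ds$. The kernel $k_\alpha$ is nonincreasing on $(0,1]$. So for $\delta\le\tau\le1$ and $\zeta\in\mathcal R$,
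\[
|\hat w_\tau(\zeta)|\ge k_\alpha(\tau)|\hat g(\zeta)|\int_0^\delta e^{-s|\zeta|^2/2}ds\ge c\,\delta k_\alpha(\tau)|\hat g(\zeta)| .
\]
Therefore $\|\nabla w_\tau\|_2^2\ge c\,\delta^2k_\alpha(\tau)^2$. Applying \eqref{gw} to derivatives of the heat kernel gives $|\nabla Q_sg(z)|\le C\delta e^{-c|z|^2}$ for $|z|\ge6$ and $0<s\le1$. Thus
\[
\int_{B_6}|\nabla w_\tau|^2dz\ge c\,\delta^2k_\alpha(\tau)^2-C\delta^2 .
\]
By It\^o's formula and the stochastic Fubini theorem,
\[
(k_\alpha*g(B^1))(t)=w_t(0)+\int_0^t\nabla w_{t-s}(B^1(s))\,dB^1(s).
\]
For $t\in[\frac12,1]$, It\^o's isometry and the lower bound on the density yield
\[
\E|x_n(t)-x(t)|^2\ge c\,\delta^2\int_\delta^{1/4}\tau^{2\alpha-2}d\tau-C\delta^2 .
\]
Since $\alpha\le\frac12$, the right side is at least $c\,\varpi_\alpha(\delta)^2$ for large $n$.

Step 3: We prove (iii), using the polygons again. To make $\sigma$ depend on $u$, take $\sigma_1=0$ and $l=5$, and append $\Psi$ to $I_4$ as a fifth column. To make $G$ depend on $u$, take $\sigma_1=0$ and $G=\Psi$, with $\nu$ a unit point mass. In both cases
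\[
\E|x_n(t)-x(t)|^2=\int_0^t\E|g_n(B^1(s))|^2ds\ge c\,\delta_n,\qquad t\ge\tfrac12 .
\]
For the other two cases, let $z_0=(\frac52,0)$ and rotate $K_n$ so that $z_0\in E_n$. This is possible for large $n$. If the basic example is changed to $\sigma=0$ and $x(0)=(z_0,0)$, then $x_n-x=(0,t^\alpha g_n(z_0))$. If it is changed to $F=u-z_0$, then $x_n-x=(0,(k_\alpha*\chi(B^1))\,g_n(z_0))$. In both cases \eqref{low} gives the claim.
\end{proof}

\begin{remark}
By Theorems \ref{main} and \ref{sharp}, the state is Lipschitz in the constraint set for all systems satisfying Assumptions \ref{basic} and \ref{nondeg} if and only if $\alpha>\frac12$.
\end{remark}

\section{Applications}

We now give rates for two models of the kind considered in \cite{ZZH2}.

\subsection{Spatial price equilibria}

Let $\mathcal G$ be a bipartite graph whose edges are the routes from supply markets $i$ to demand markets $j$. The state $x$ consists of the supply prices $P_i$ and the demand prices $Q_j$, and it follows the first equation of \eqref{MPS}. The flows $u=(u_{ij})$ belong to a closed convex subset $K_\mu$ of the nonnegative orthant. This set may describe capacities or a nonlinear emission limit. With unit transportation costs $c_{\lambda,ij}(u)$, the equilibrium operator is
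\[
(F_\lambda)_{ij}(x,u)=P_i+c_{\lambda,ij}(u)-Q_j .
\]

\begin{thm}
Under Assumption \ref{basic}, the equilibrium prices and flows satisfy the conclusions of Theorem \ref{general}. Suppose in addition that $\mathcal G$ has no cycle, that $c_\lambda$ has a Lipschitz derivative, and that parts (i), (iii) and (iv) of Assumption \ref{nondeg} hold. Then the prices satisfy \eqref{mainx}, and they satisfy \eqref{mainS} if $\alpha>\frac12$.
\end{thm}
\begin{proof}
The matrix $(F_\lambda)_x$ is the signed edge--vertex incidence matrix of $\mathcal G$. Its rows are linearly independent when $\mathcal G$ has no cycle. So Assumption \ref{nondeg}(ii) holds, and Theorems \ref{general} and \ref{main} apply.
\end{proof}

\subsection{Multi-agent games}

Suppose that agent $i$ has a state $x^i\in\R^{q_i}$ and that $x=(x^i)_i$ follows the first equation of \eqref{MPS}. At each time, the agent chooses $u^i$ in a closed convex set $K_\mu^i\subset\R^{q_i}$ to minimize the instantaneous cost $\theta_\lambda^i(u)-\langle x^i,u^i\rangle$. Each $\theta_\lambda^i$ is convex and differentiable in $u^i$. Put
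\[
K_\mu=\prod_iK_\mu^i,\qquad F_\lambda(x,u)=\big(\nabla_{u^i}\theta_\lambda^i(u)\big)_i-x .
\]

\begin{thm}
Under Assumption \ref{basic}, there is a unique pair $(x,u)\in\cS\times H$ that satisfies the state equation and for which $u(t)$ is a Nash equilibrium of the instantaneous game almost everywhere. Suppose in addition that $F_\lambda$ has a Lipschitz derivative and that parts (i), (iii) and (iv) of Assumption \ref{nondeg} hold. Then this pair satisfies the conclusions of Theorem \ref{main}.
\end{thm}
\begin{proof}
By convexity, the Nash conditions are equivalent to the variational inequality for $(F_\lambda,K_\mu)$. Since $(F_\lambda)_x=-I$, Theorems \ref{exist} and \ref{main} apply.
\end{proof}

The game need not have a potential, because Theorem \ref{weak} does not require $F_u$ to be symmetric.

\section{Conclusion}

We have found the optimal rates at which solutions of SFDVI with L\'evy jump respond to a change of the constraint set. For general Lipschitz systems the rate is $\delta^{1/2}$. For the nondegenerate systems of Assumption \ref{nondeg}, the equilibrium variable keeps this rate, while the state has the better rate $\varpi_\alpha(\delta)$, which is linear exactly when $\alpha>\frac12$.

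The smoothness, boundedness and moment conditions in Assumption \ref{nondeg} are not claimed to be minimal. We also leave open whether the law of the state converges faster than $\delta^{1/2}$ when the noise coefficients depend on $u$.

\end{document}
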